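# HOW MUCH MUST BE SHARED TO COMPUTE ORTHOGONAL EIGENVECTORS OF ARROWHEAD AND TRIDIAGONAL MATRICES?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Gu and Eisenstat avoids extended precision by deriving all the eigenvectors from shared intermediate results. This paper shows that some sharing is unavoidable in the standard model of rounding, taken with real inputs, arbitrary relative errors of size at most $\epsilon$, and a bounded number of constants. If the eigenvectors of a symmetric arrowhead or tridiagonal matrix of order $n\ge3$ are computed separately, then the product of the worst residual and the worst loss of orthogonality is at least $\epsilon/\mathrm{poly}(n)$, each being counted as at least $\epsilon$. For fixed $n$ and $1/2\le\gamma\le1$, the number of bits that must be broadcast to make both errors $O(\epsilon^\gamma)$ is $\log_2(1+(2-1/\gamma)n)+O(1)$. The matching algorithms use unrestricted integer arithmetic. For pentadiagonal matrices, the error of separately computed eigenvectors cannot even tend to zero with $\epsilon$.

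**Key words.** arrowhead matrix, symmetric tridiagonal eigenproblem, extended precision, lower bound

**AMS subject classifications.** 65F15, 65G50, 68Q17

## 1. Introduction

Let $A$ be a real symmetric $n\times n$ matrix with $\|A\|_2\le1$. Suppose that it is either tridiagonal, with diagonal $\alpha_1,\dots,\alpha_n$ and off-diagonal $\beta_2,\dots,\beta_n$, or an *arrowhead matrix*

$$
A=\begin{pmatrix}\alpha&z^T\\ z&D\end{pmatrix},\qquad D=\operatorname{diag}(d_2,\dots,d_n).
$$

We call $X=(x_1,\dots,x_n)$ a *$(\rho,\omega)$-accurate* eigenvector matrix if

$$
\min_\lambda\|Ax_i-\lambda x_i\|_2\le\rho\quad(1\le i\le n),\qquad \|X^TX-I\|_2\le\omega. \tag{1}
$$

An algorithm is *stable* if it achieves $\rho,\omega=O(\epsilon)$, where $\epsilon$ is the unit roundoff. In this paper we ask how much the computations of the columns of $X$ must have in common.

Methods based on the secular equation obtain orthogonality in one of two ways. The first treats each eigenvector separately and doubles the precision at a critical step. Sorensen and Tang [11] analyze this approach for rank-one modifications, and Jakovčević Stor, Slapničar, and Barlow [7] develop it for arrowhead matrices. The second, due to Gu and Eisenstat [5], stays in working precision. It builds a new border $\hat z$ from all the computed eigenvalues and derives every eigenvector from that same $\hat z$. The algorithm of Dhillon and Parlett [3] likewise derives the vectors of a cluster from one computed representation.

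One would like a method that is both separate and in working precision. We prove that the rounding model of [5] admits none: without communication, half of the digits are lost. For fixed $n$ this is sharp, so doubled precision is necessary and sufficient, even for tridiagonal matrices. We also determine, up to an additive constant, how many shared bits buy each intermediate accuracy. Stability requires at least $n/2$ possible messages, and $2n$ are enough.

We know of no earlier lower bound for this problem. Demmel, Dumitriu, and Holtz [2] prove in essentially the same model that certain polynomials, such as $x_1+x_2+x_3$, cannot be evaluated to high relative accuracy. That does not settle our question, because (1) allows the input to be perturbed. Ziegler [12] counts the discrete advice needed for exact diagonalization of dense symmetric matrices. Dixon et al. [4] show that $d+1$ candidates are necessary and sufficient for exact agreement on an estimate of a vector in $\mathbb R^d$. Orthogonality forces only approximate agreement, so we need quantitative bounds below that threshold (Lemmas 3.3 and 4.2).

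Section 2 defines the algorithms and states the results; §3 proves the lower bound; §4 constructs matching algorithms; and §5 treats wider bands.

Our arithmetic is that of [5], with real inputs as in [2]. Each of $+,-,\times,\div,\sqrt{\ }$ returns its exact result times $1+\xi$, where $|\xi|\le\epsilon\le1/10$ and $\xi$ is otherwise arbitrary at each operation. Copying, negation, doubling, halving, and comparison are exact. The lower bounds therefore apply to algorithms whose correctness rests on this model alone. They do not exclude exploiting a particular number format to simulate extended precision. Nor do they exclude repeating a computation on processors known to round identically, an assumption that can fail in practice [1].

## 2. Sharing the work

An *algorithm* consists of $n$ deterministic workers, each with an exact copy of $A$. Worker $i$ returns $x_i$ in real registers. The order of the columns is not prescribed, and the running time is unrestricted, but every run must terminate.

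The programs may depend on $n$ and $\epsilon$. Together they may use $0$ and at most $K\ge1$ other real constants. Integer computation is free. Real registers affect integers only through comparisons, and integers affect real registers only through the choice of instructions.

The workers communicate by broadcasting bits. The bits already sent determine who sends the next one, or that the exchange is over. The complete string is the *transcript*. We let $k$ bound the number of possible transcripts, so that $k=1$ means no communication and $b$ bits give $k\le2^b$.

An algorithm is $(\rho,\omega)$-accurate for a class of matrices if (1) holds for every $A$ in the class with $\|A\|_2\le1$ and for all rounding errors. Throughout,

$$
n\ge3,\qquad m=\lfloor (n-1)/2\rfloor,\qquad \epsilon\le\rho\le1,\qquad\epsilon\le\omega\le1 .
$$

The next three statements hold for arrowhead matrices and also for tridiagonal matrices.

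**THEOREM 2.1.** *There is a polynomial $P$ such that every $(\rho,\omega)$-accurate algorithm with at most $k\le m+1$ transcripts satisfies*

$$
\rho\,\omega^{\,1-(k-1)/m}\ \ge\ \epsilon/P(n,K).
$$

**THEOREM 2.2.** *Let $1\le k\le2n$. Put $\theta_1=0$, and $\theta_k=1/\lceil(2n-1)/(k-1)\rceil$ for $k\ge2$. If*

$$
\rho\,\omega^{\,1-\theta_k}\ge\epsilon,
$$

*then some algorithm with at most $k$ transcripts and the constants $0$ and $1$ is $(C\rho,C\omega)$-accurate, where $C$ depends only on $n$.*

The constant $C$ is polynomial in $n$ when $k=2n$, and for arrowhead matrices when $k=1$. We do not claim this in the other cases.

**COROLLARY 2.3.** *Fix $n$, $K$, and $\gamma\in[1/2,1]$, and let $\theta=2-1/\gamma$. The least $k$ that permits $\rho,\omega=O(\epsilon^\gamma)$ as $\epsilon\to0$ satisfies*

$$
1+\theta m\le k\le1+\lceil4\theta n\rceil .
$$

*For $\gamma=1$ it satisfies $\lceil n/2\rceil\le k\le2n$.*

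*Proof.* If $k\le m+1$, Theorem 2.1 gives $\gamma(2-(k-1)/m)\le1$, which is the lower bound. For larger $k$ the lower bound is trivial. For the upper bound, apply Theorem 2.2 with $k=1$ if $\theta=0$. Otherwise put $Q=\lfloor1/\theta\rfloor\ge1/(2\theta)$ and $k=1+\lceil(2n-1)/Q\rceil$, so that $\theta_k\ge1/Q\ge\theta$. ∎

The last result covers pentadiagonal matrices and arrowhead matrices with a border of width two. Its conclusion does not involve $\epsilon$.

**THEOREM 2.4.** *There is a polynomial $P$ with the following property. If an algorithm without communication is $(\rho,\omega)$-accurate for the symmetric matrices that vanish outside the leading $3\times3$ block, then $\max(\rho,\omega)\ge1/P(n,K)$.*

## 3. Bounding the error from below

In this section and in §5, the symbols $\lesssim$ and $O(\cdot)$ hide factors bounded by fixed polynomials in $n$ and $K$. Unmarked norms are 2-norms. Since $\rho,\omega\ge\epsilon$, Theorem 2.1 is immediate if $\rho$ or $\omega$ exceeds $1/P_0(n,K)$, where $P_0$ is a polynomial to be chosen later. We therefore assume that

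$$
\rho,\ \omega\le1/P_0(n,K). \tag{2}
$$

We show that the output must vary slowly among inputs with the same transcript. We then exhibit inputs on which it must vary quickly in $m$ independent directions.

### 3.1. Comparing two runs

The first lemma shows that the input and the transcript nearly determine the output, however close the eigenvalues are.

**LEMMA 3.1.** *Let $\omega\le1/2$. If $X$ and $X'$ come from runs with the same input and transcript, then $\min_\pm\|x_i'\pm x_i\|\le6\omega$ for every $i$.*

*Proof.* Let worker $i$ behave as in the second run and all the others as in the first. Every worker sees the same bits as before, so this is a run. (This is the usual rectangle property of communication protocols.) Applying (1) to it gives

$$
X^Tx_i'=ce_i+f,\qquad f\perp e_i,\qquad \|f\|\le\omega .
$$

Since $\|X^Tx_i'\|\in[1-\omega,1+\omega]$, we have $\bigl||c|-1\bigr|\le2\omega$. Also $\|X^Tx_i-e_i\|\le\omega$. Hence $\|X^T(x_i'\pm x_i)\|\le4\omega$ for one sign, and $\|X^{-1}\|\le\sqrt2$. ∎

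### 3.2. Moving the input

The *exact run* on $A$ is the one in which every $\xi$ is zero. The next lemma shows that rounding errors can conceal a change in the input throughout a computation of any length.

**LEMMA 3.2.** *Let $\phi:\mathbb R\to\mathbb R$ be odd, fix the constants of the algorithm, and satisfy $\phi(2v)=2\phi(v)$ and*

$$
|\phi(u)-\phi(v)-(u-v)|\le\tfrac{\epsilon}{4}|u-v|
$$

*for all $u,v$. Applying $\phi$ to every real value in the exact run on $A$ gives a run on $(\phi(A_{ij}))$ with the same transcript.*

*Proof.* The function $\phi$ is strictly increasing, so it preserves comparisons. It commutes with the other exact operations. With $\eta$ denoting various numbers of modulus at most $\epsilon/4$, we have

$$
\phi(v)=v(1+\eta),\qquad \phi(u)\pm\phi(v)=(u\pm v)(1+\eta).
$$

Thus for each rounded operation, $\phi(u\circ v)$ equals $\phi(u)\circ\phi(v)$ times a factor between $(1-\epsilon/4)^3$ and $(1-\epsilon/4)^{-3}$. The same holds for square roots. These factors lie in $[1-\epsilon,1+\epsilon]$. ∎

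We apply the lemma as follows. Define the *reduction* of $v\ne0$ to be the number $2^e|v|$, with $e$ an integer, that lies in $[1/4,1/2)$. Designate some diagonal entries of $A$, all in $(1/4,1/2)$, as *moving*. Call them *$g$-separated* if each is at distance at least $g$ from

- the points $1/4$ and $1/2$,
- the other moving entries, and
- the reductions of the remaining nonzero entries and of the nonzero constants.

Suppose that this holds, and that $A'$ is obtained by changing each moving entry by at most $g\epsilon/8$. On $[1/4,1/2]$, let $\phi(v)-v$ interpolate linearly between these changes at the moving entries and zero at the other listed points. Its slopes are at most $\epsilon/4$ in modulus. Extend $\phi$ by oddness and by $\phi(2v)=2\phi(v)$.

Lemma 3.2 then gives a run on $A'$ with the transcript of the exact run on $A$, and with the same output up to relative changes of $\epsilon/4$. Combining this with Lemma 3.1, we conclude that *if the exact runs on $A$ and $A'$ have the same transcript*, then their outputs satisfy

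$$
\min_\pm\|x_i'\pm x_i\|\le7\omega\qquad(1\le i\le n). \tag{3}
$$

### 3.3. Choosing the matrices

Let $r=n-m\ge m+1$ and $B=\operatorname{diag}(1,\dots,r)+E$. The symmetric matrix $E$ has the following nonzero entries.

- In the arrowhead case, $E_{1l}=E_{l1}=\zeta\equiv1/(4r)$ for $l\ge2$. Here we put $\pi(j)=1$.
- In the tridiagonal case, $E_{2l-1,2l}=E_{2l,2l-1}=1/4$ for $2l\le r$. Here we put $\pi(j)=j$.

Since $\|E\|\le1/4$, the eigenvalues of $B$ satisfy $|\mu_j-j|\le1/4$. Let $v_j$ be the corresponding unit eigenvectors. We claim that

$$
|\mu_j-j|\gtrsim1\quad\text{and}\quad|v_j(\pi(j))|\gtrsim1\qquad(1\le j\le m). \tag{4}
$$

In the tridiagonal case $|\mu_j-j|=(\sqrt5-2)/4$ and $|v_j(j)|\ge1/\sqrt2$.

For the other case, recall [5, Lemma 3.1]. An arrowhead matrix with distinct $d_j$ and nonzero $z_j$ has simple eigenvalues that strictly interlace the $d_j$. Its eigenvalues and eigenvectors satisfy

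$$
\lambda-\alpha=\sum_j\frac{z_j^2}{\lambda-d_j},\qquad u_j=\frac{z_ju_1}{\lambda-d_j}. \tag{5}
$$

Applied to $B$, the first equation gives $1-\mu_1\ge\zeta^2/2$, and $\zeta^2/|\mu_j-j|\le r+1$ for $j\ge2$. The second then gives $|v_j(1)|\gtrsim1$. This proves (4).

Let $W$ be the $r\times m$ matrix with columns $e_{\pi(j)}/v_j(\pi(j))$. Then $\|W\|\lesssim1$ and $v_j^TWe_j=1$. Put $s=P_1(n,K)\rho$, where the polynomial $P_1\ge1$ will be chosen before $P_0$. By (2), we can make $s$ smaller than any prescribed inverse polynomial. For $t\in[-1,1]^m$ define

$$
M(t)=\begin{pmatrix}B&sW\\ sW^T&\operatorname{diag}(\mu_j+st_j)_{j=1}^m\end{pmatrix},
\qquad A(t)=\sigma I+\frac{M(t)}{16n},
$$

where $\sigma\in[5/16,6/16]$. In the first case $A(t)$ is an arrowhead matrix. In the second its graph is a disjoint union of paths, so a fixed permutation, which we suppress, makes it tridiagonal. For small $s$ we have $\|A(t)\|\le1$, and the diagonal entries lie in $[5/16,7/16]$.

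Take the last $m$ diagonal entries as moving. By (4), their distances from each other and from the other diagonal entries are $\gtrsim1$. The off-diagonal entries and the constants have at most $n+K$ reductions, none of which depends on $\sigma$ or $t$. The values of $\sigma$ for which a moving entry of $A(0)$ is within $2g$ of one of these reductions form a set of measure at most $4gm(n+K)$. Hence there is a $g\gtrsim1$, independent of $s$, such that for each small $s$ some $\sigma$ makes the moving entries $g$-separated for all $t$. Fix this $\sigma$.

It follows that (3) applies to $A(t)$ and $A(t')$ whenever their exact runs have the same transcript and

$$
\|t-t'\|_\infty\le1/L,\qquad L\equiv\lceil s/(g\epsilon)\rceil. \tag{6}
$$

### 3.4. Reading the parameters from the eigenvectors

Split a vector $x$ into $y\in\mathbb R^r$ and $w\in\mathbb R^m$, and let $a_j(x)=v_j^Ty$ and $b_j(x)=w_j$. If $X$ is the output of the exact run on $A(t)$, define

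$$
h_j(t)=\sum_{i=1}^n a_j(x_i)\,b_j(x_i)\,\bigl(b_j(x_i)^2-a_j(x_i)^2\bigr),\qquad1\le j\le m .
$$

This expression does not depend on the signs or the order of the columns. We have $\|h(t)\|\lesssim1$, and (3) gives

$$
\|h(t)-h(t')\|\lesssim\omega \tag{7}
$$

for points that satisfy (6) and have the same transcript.

We next find the sign of $h_j$ on the faces $t_j=\pm1$. Fix $j$ and a column $x$, and write $a=a_j(x)$, $b=b_j(x)$, and $\kappa=s+\rho/s$. We claim that

$$
b^2-a^2=t_jab+O(\kappa). \tag{8}
$$

By (1), there is a $\lambda$ with $\|(M(t)-\lambda I)x\|\le16n\rho$. Since $\rho\le s$, the matrix $M_0=B\oplus\operatorname{diag}(\mu_1,\dots,\mu_m)$ satisfies $\|(M_0-\lambda I)x\|\lesssim s$. If $|\lambda-\mu_j|\ge1/4$, then $|a|,|b|\lesssim s$ and (8) follows.

Otherwise every eigenvalue of $M_0$ other than $\mu_j$ is at least $1/4$ from $\lambda$, so that

$$
\|y-av_j\|+\|w-be_j\|\lesssim s .
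$$

Put $\nu=(\lambda-\mu_j)/s$. Multiplying the residual by $(v_j^T,0)/s$ and by $(0,e_j^T)/s$ gives

$$
b-\nu a=O(\kappa),\qquad a+t_jb-\nu b=O(\kappa).
$$

Subtracting $a$ times the second relation from $b$ times the first proves (8).

Now let $t_j=\pm1$. By (8), each column satisfies

$$
t_j\,ab(b^2-a^2)=a^2b^2+O(\kappa)=\tfrac15(a^2+b^2)^2+O(\kappa).
$$

The sum of $a^2+b^2$ over the columns is at least $2(1-\omega)\ge1$. The Cauchy–Schwarz inequality therefore gives $t_jh_j(t)\ge1/(5n)-O(\kappa)$.

The factor hidden here does not depend on $P_1$, and $\kappa\le P_1/P_0+1/P_1$. Choosing first $P_1$ and then $P_0$ large enough, we obtain

$$
t_jh_j(t)\ge\frac1{10n}\qquad\text{whenever } t_j=\pm1 . \tag{9}
$$

### 3.5. Counting volume

The function $h$ may jump where the transcript changes. The next lemma shows that $k$ transcripts can supply jumps in only $k-1$ directions at a time.

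**LEMMA 3.3.** *Color the grid $[-1,1]^m\cap L^{-1}\mathbb Z^m$ with at most $k\le m+1$ colors. Let $h$ map the grid into the Euclidean unit ball of $\mathbb R^m$. Suppose that $t_jh_j(t)\ge c>0$ whenever $t_j=\pm1$, and that $\|h(t)-h(t')\|\le\delta$ whenever $t$ and $t'$ have the same color and $\|t-t'\|_\infty\le1/L$. Then*

$$
c\le2L\,\delta^{\,1-(k-1)/m}.
$$

*Proof.* Divide each grid cell into $m!$ simplices by ordering the coordinates, and extend $h$ linearly on each simplex. The inequalities on the faces of the cube persist.

The Poincaré–Miranda theorem [8] states that a continuous $f:[-1,1]^m\to\mathbb R^m$ has a zero if $t_jf_j(t)\ge0$ whenever $t_j=\pm1$. Applied to $h-y$, it shows that the image of $h$ contains every $y\in[-c,c]^m$.

Join the $m+1$ vertices of a simplex by a spanning tree in which at most $k-1$ edges connect different colors. The differences of $h$ along the edges of the tree are related by a unimodular matrix to the differences from a single vertex. Thus the modulus of their determinant is $m!$ times the volume of the image of the simplex. At least $m-k+1$ of them have norm at most $\delta$, and all have norm at most $2$. Using Hadamard's inequality and summing over the $m!(2L)^m$ simplices, we get

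$$
(2c)^m\le(2L)^m\,2^{k-1}\delta^{\,m-k+1}.
$$

Taking $m$th roots completes the proof. ∎

Color each grid point $t$ by the transcript of the exact run on $A(t)$, and divide $h$ by a polynomial so that $\|h\|\le1$. By (7) and (9), Lemma 3.3 applies with $c\gtrsim1$ and $\delta\lesssim\omega$. Since $L\lesssim\rho/\epsilon$, Theorem 2.1 follows.

The model of arithmetic entered only through Lemma 3.2. Suppose instead that each worker receives its own copy of $A$, with arbitrary relative errors of at most $\epsilon$ in the entries. Under (6), all the workers may then receive $A(t)$ when the input is $A(t')$, which again gives (3). In that setting Theorem 2.1 holds whatever arithmetic is used.

## 4. Attaining the bound

In this section $C$ denotes various constants that depend only on $n$. The algorithms serve to show that the lower bound is sharp, and we do not try to make them fast.

The workers first change signs so that the off-diagonal entries are nonnegative. In the arrowhead case they also sort the $d_j$, breaking ties by index. These steps are exact, are the same for every worker, and are undone at the end.

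### 4.1. Converting between reals and rationals

A worker can approximate a nonzero register by a rational number with relative error at most $4\epsilon$. It scales the register exactly to $v_0\in[1/2,1]$ and extracts bits. If $2v_j<1$, it sets $b_{j+1}=0$ and $v_{j+1}=2v_j$. Otherwise it sets $b_{j+1}=1$ and $v_{j+1}=\min(1,\mathrm{fl}(2v_j-1))$.

Then $v_j\in[0,1]$ and $|v_{j+1}-(2v_j-b_{j+1})|\le\epsilon$. After $J\ge\log_2(1/\epsilon)$ steps,

$$
\Bigl|v_0-\sum_{j\le J}b_j2^{-j}\Bigr|\le2\epsilon .
$$

Conversely, start from $w=0$ and set $w\leftarrow\mathrm{fl}(w+b_j)/2$ for $j=J,\dots,1$. This places $\sum b_j2^{-j}$ in a register with error at most $3\epsilon$. All work between these two conversions will be done with rational numbers.

### 4.2. Selecting eigenvectors that vary slowly

The next lemma replaces $A$ by a matrix within $C\tau$ of it whose eigenvectors have sensitivity only $C/\tau$.

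**LEMMA 4.1.** *Let $\tau\le1$ be a power of two. For each of the two classes there are a box $\Omega\subset\mathbb R^{2n-1}$, parameter vectors $p(A)\in\Omega$, and symmetric matrices $\tilde A(y)$, $y\in\Omega$, with orthogonal eigenvector matrices $F(y)$, such that*

1. *each worker can find $p(A)$ to within $C\epsilon$, and can evaluate $F$ at rational points to any accuracy;*
2. *$\|\tilde A(y)-A\|\le C(\tau+\|y-p(A)\|)$;*
3. *$\|F(y)-F(y')\|\le(C/\tau)\|y-y'\|$.*

*Proof for arrowhead matrices.* The parameters are $\alpha,d_2\in[-1,1]$, the $z_j\in[0,1]$, and the numbers

$$
\log_2(d_{j+1}-d_j+\tau)\in[\log_2\tau,\,2].
$$

The differences $d_{j+1}-d_j$ can be computed and converted with relative error $O(\epsilon)$, so the parameters can be found to within $C\epsilon$.

Let $\tilde A(y)$ be the arrowhead matrix whose corner and first pole are given by $y$, whose border is the one given by $y$ plus $\tau$ in each entry, and whose gaps between poles have the base-two logarithms given by $y$. Property 2 is immediate. Define $F$ by (5), with increasing eigenvalues and positive first components. This gives property 1.

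For property 3, move $y$ at unit speed, and now let $\alpha,z_j,d_j$ denote the entries of $\tilde A(y)$. Then

$$
z_j\ge\tau,\qquad|\dot z_j|\le1,\qquad|\dot d_j-\dot d_l|\le|d_j-d_l|.
$$

Let $(\lambda,u)$ be an eigenpair with $\|u\|=1$, and let $d_l$ be a pole nearest to $\lambda$, so that $|d_j-d_l|\le2|d_j-\lambda|$. First-order perturbation theory gives

$$
\dot\lambda-\dot d_l=(\dot\alpha-\dot d_l)u_1^2+2u_1\sum_j\dot z_ju_j+\sum_j(\dot d_j-\dot d_l)u_j^2 .
$$

By (5), $|d_j-\lambda|u_j^2=z_j|u_1u_j|$, and so the right-hand side has modulus at most $C|u_1|$. Again by (5), $|u_1|\le|d_j-\lambda|/\tau$ for every $j$. Hence

$$
|\dot d_j-\dot\lambda|\le(C/\tau)\,|d_j-\lambda|,
$$

a differential counterpart of [5, inequality (12)]. Each ratio $z_j/(\lambda-d_j)$ therefore has logarithmic derivative at most $C/\tau$ in modulus, and $\|\dot u\|\le C/\tau$. ∎

For tridiagonal matrices it is not enough to add $\tau$ to the off-diagonal entries, since gaps of order $\tau^{n-1}$ can remain. We instead attach one row at a time and enlarge the border of each resulting arrowhead matrix.

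*Proof for tridiagonal matrices.* The parameters are the entries $\alpha_j\in[-1,1]$ and $\beta_j\in[0,1]$. Let $\mathbf 1$ be the vector of ones, put $A_1=(\alpha_1)$, and define

$$
A_{j+1}=\begin{pmatrix}A_j&c_j\\ c_j^T&\alpha_{j+1}\end{pmatrix},\qquad c_j=\beta_{j+1}e_j+\tau X_j\mathbf 1 . \tag{10}
$$

Here $A_j=X_j\Lambda X_j^T$, where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_j)$ is increasing and the last row $f^T$ of $X_j$ is positive. We show by induction that the eigenvalues are simple, that such an $X_j$ exists, and that

$$
\tau f_l\le C\,|\lambda_l-\lambda_i|\,f_i\qquad(l\ne i). \tag{11}
$$

For $j=1$ there is nothing to prove. Assume the claims for $j$. Multiplying (11) by the same inequality with $i$ and $l$ exchanged gives

$$
|\lambda_l-\lambda_i|\ge\tau/C. \tag{12}
$$

The matrix $X_j\oplus1$ transforms $A_{j+1}$ into

$$
H=\begin{pmatrix}\Lambda&z\\ z^T&\alpha_{j+1}\end{pmatrix},\qquad z=\beta_{j+1}f+\tau\mathbf 1 .
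$$

Since $z_i\ge\tau$, the eigenvalues of $H$ are simple and its eigenvectors have nonzero last components. Thus $X_{j+1}$ exists. By (11) and (12),

$$
\tau z_l\le C|\lambda_l-\lambda_i|z_i\qquad(l\ne i). \tag{13}
$$

Take any real $\lambda$ and any $x\in\mathbb R^j$, and put $R=\|(H-\lambda I)(x^T,0)^T\|$. Let $\lambda_i$ be nearest to $\lambda$. For $l\ne i$ we have $|x_l|\le2R/|\lambda_l-\lambda_i|\le CR/\tau$. Since $|z^Tx|\le R$, inequality (13) gives

$$
|x_i|\le\frac R{z_i}+\sum_{l\ne i}\frac{2Rz_l}{z_i|\lambda_l-\lambda_i|}\le\frac{CR}\tau .
$$

Consequently $\tau\|x\|\le CR$.

Now let $w_i$ and $w_l$ be unit eigenvectors of $H$, with distinct eigenvalues $\lambda_i',\lambda_l'$ and positive last components $f_i',f_l'$. The vector $f_l'w_i-f_i'w_l$ has last component zero and norm at least $f_l'$. Its residual at $\lambda=\lambda_i'$ is $R=f_i'|\lambda_l'-\lambda_i'|$. The preceding estimate is therefore (11) for $j+1$.

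Put $\tilde A=A_n$ and $F=X_n$. The terms $\tau X_j\mathbf 1$ change the tridiagonal matrix by at most $n^{3/2}\tau$, which gives property 2. Property 1 follows from §4.1 and the simplicity of the eigenvalues.

Finally, all these matrices depend smoothly on $y$. If $\|\dot A_j\|\le C$ along a path of unit speed, then (12) gives $\|\dot X_j\|\le C/\tau$. The factor $\tau$ in (10) cancels this loss, so that $\|\dot A_{j+1}\|\le C$. Induction proves property 3. ∎

### 4.3. Agreeing on the parameters

By rounding to one of $k$ shifted grids, the workers can agree exactly on $k-1$ numbers. This device is well known [4], [10]. To make it serve more than $k-1$ parameters, we fold several parameters into each number, using oscillations in the spirit of Nash's construction [9].

**LEMMA 4.2.** *Let $k\ge2$, $q\ge0$, and $G\ge1$ be integers, and let $\delta>0$ be rational. Suppose that each worker holds a rational vector within $\delta$ of $p\in\mathbb R^{(k-1)(q+1)}$ in the maximum norm. After one message with $k$ possible values, the workers can compute vectors $y^{(i)}$ with*

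$$
\|y^{(i)}-p\|_\infty\le CG^q\delta,\qquad\|y^{(i)}-y^{(l)}\|_\infty\le C\delta/G,
$$

*where $C$ depends only on $k$ and $q$. If $q=0$, the $y^{(i)}$ coincide and $C=O(k)$.*

*Proof.* Scale so that $\delta=1$. For real $v$, let $\nu$ be the integer with $v-2\nu\in[-1,1)$, and define

$$
S(v)=(-1)^\nu(v-2\nu),\qquad\Theta(v,w)=2\nu+(-1)^\nu\max(-1,\min(1,2w)).
$$

The triangular wave $S$ has Lipschitz constant $1$, and $|\Theta(v,w)-v|\le2$. If $|v-v'|$, $|w-S(v)|$, and $|w'-S(v')|$ are all at most $1/4$, then

$$
|\Theta(v,w)-\Theta(v',w')|\le2|w-w'|. \tag{14}
$$

This is clear when $v$ and $v'$ have the same $\nu$. Otherwise an odd integer $2\nu+1$ lies between them. Then $w$ and $w'$ are within $1/2$ of $(-1)^\nu$, and both values of $\Theta$ equal $2\nu+1$.

Divide the coordinates into $k-1$ groups of size $q+1$, and let $\hat p_0,\dots,\hat p_q$ be a worker's values in one group. Put

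$$
\ell_j=8^{j+1}k(q+1)G^{q-j},
$$

so that $G\ell_j=8\ell_{j-1}$. The worker computes

$$
u_q=\hat p_q,\qquad u_{j-1}=\hat p_{j-1}+G\ell_j\,S(u_j/\ell_j)\quad(j=q,\dots,1).
$$

By downward induction, the values of $u_j$ at two workers differ by at most $2(q+1)G^{q-j}\le\ell_j/(4k)$.

Consider the grids $\ell_0(\mathbb Z+a/k)$, $0\le a<k$. Each of the first worker's $k-1$ values of $u_0$ is within $\ell_0/(4k)$ of at most one grid. That worker broadcasts the index of a grid that is farther than this from all of them. Each worker rounds its values of $u_0$ down to that grid. In each group they all obtain the same $y_0$, and $|y_0-u_0|\le\ell_0$.

Each worker then computes

$$
y_j=\ell_j\,\Theta\!\left(\frac{u_j}{\ell_j},\ \frac{y_{j-1}-\hat p_{j-1}}{G\ell_j}\right)\qquad(j=1,\dots,q).
$$

We have $|y_j-u_j|\le2\ell_j$ and $|u_j-\hat p_j|\le8\ell_j$, which proves the first bound.

The second argument of $\Theta$ differs from $S(u_j/\ell_j)$ by $|y_{j-1}-u_{j-1}|/(G\ell_j)\le1/4$. Hence (14) applies to any two workers. If $\Delta_j$ is the distance between their values of $y_j$, then

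$$
\Delta_0=0,\qquad\Delta_j\le2(\Delta_{j-1}+2)/G .
$$

It follows that $\Delta_j\le(2^{j+2}-4)/G$. ∎

### 4.4. Assembling the algorithm

Choose a power of two $\tau\in[\rho/2,\rho]$. Each worker finds $p(A)$ to within $C\epsilon$. We claim that the workers can obtain vectors with

$$
\|y^{(i)}-p(A)\|\le C\rho,\qquad\|y^{(i)}-y^{(1)}\|\le C\rho\omega. \tag{15}
$$

If $k=1$, they keep their own estimates, since $\epsilon\le\rho\omega$. Otherwise they pad the parameter vector with zeros and apply Lemma 4.2 with $q+1=1/\theta_k$. If $q=0$, their results coincide. If $q\ge1$, they take $G=\lceil(\rho/\epsilon)^{1/q}\rceil$. Then $G^q\epsilon\le2^q\rho$, and the hypothesis of Theorem 2.2 gives

$$
\epsilon/G\le\rho\,(\epsilon/\rho)^{(q+1)/q}\le\rho\omega .
$$

This proves (15), and projecting onto $\Omega$ preserves it.

Worker $i$ returns the $i$th column of $F(y^{(i)})$, with error $C\epsilon$. By property 2 of Lemma 4.1, its residual is at most $C\rho$. By property 3, $\|X-F(y^{(1)})\|\le C\omega$, and $F(y^{(1)})$ is orthogonal. This proves Theorem 2.2.

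The only constants that may be superpolynomial are those of Lemma 4.2 for $q\ge1$ and of property 3 for tridiagonal matrices. Neither is used when $k=2n$, or for arrowhead matrices when $k=1$.

## 5. Widening the band

We prove Theorem 2.4 by combining (3) with the rotation of eigenvectors around a double eigenvalue, a phenomenon described by Herzberg and Longuet-Higgins [6].

Let $u=(1,2,3)^T$, and let $v,v'$ be an orthonormal basis of the plane $\Pi=u^\perp$. If the quadratic form of a diagonal matrix $\Delta$ vanishes on $\Pi$, then testing it on the three vectors $e_i/u_i-e_j/u_j$ shows that $\Delta=0$. Compression to $\Pi$ is therefore a bijection from diagonal $3\times3$ matrices to symmetric $2\times2$ matrices.

For complex $t=t_1+\mathrm it_2$ with $|t|\le1$, let $\Delta(t)$ be the diagonal matrix with compression

$$
Z(t)=\begin{pmatrix}t_1&t_2\\ t_2&-t_1\end{pmatrix},
$$

and put

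$$
A(t)=\Bigl(\sigma I+\frac{uu^T+s\Delta(t)}{200}\Bigr)\oplus0 .
$$

Here $s$ is a sufficiently small inverse polynomial in $n$ and $K$. As in §3.3, choose $\sigma\in[5/16,6/16]$ so that the first three diagonal entries are $g$-separated for all $t$, with $g\gtrsim1$.

Suppose that $\rho,\omega\le s^2$. Regard $\Pi$ as a plane in $\mathbb R^n$, and use the exact run on $A(t)$ to define

$$
\chi_i=(v+\mathrm iv')^Tx_i,\qquad h(t)=\sum_i\chi_i^4 .
$$

The plane $\Pi$ is an eigenspace of $A(0)$, and its eigenvalue is at least $7/100$ from the others. Hence every column is within $O(s)$ of $\Pi$ or of $\Pi^\perp$. Since $\sum|\chi_i|^2=2+O(\omega)$, exactly two columns are near $\Pi$, say the first two. They are nearly orthonormal, so $|\chi_1|=1+O(s)$ and $\chi_2=\pm\mathrm i\chi_1+O(s)$. Thus

$$
h(t)=2\chi_1^4+O(s),\qquad|h(t)|=2+O(s)\qquad(|t|\le1).
$$

Now let $|t|=1$. Projecting the residual onto $\Pi$ and dividing by $s$ shows that $\chi_1$, regarded as a vector in $\mathbb R^2$, is an eigenvector of $Z(t)$ up to a residual $O(s)$. This matrix has eigenvalues $\pm1$ and unit eigenvectors $\pm\sqrt t$ and $\pm\mathrm i\sqrt t$. Therefore $h(t)=2t^2+O(s)$ on the unit circle.

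There is only one transcript, so (3) gives $|h(t)-h(t')|\lesssim s$ whenever $|t-t'|$ is below some fixed positive number. Averaging values of $h$ with a sufficiently fine partition of unity produces a continuous function within $O(s)$ of $h$. This function has no zero in the disc, yet it has winding number two on the boundary. The contradiction shows that $\max(\rho,\omega)>s^2$ and proves Theorem 2.4.
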